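# A Short Proof of the Weak Oracle Property of Sparse Optimal Transformations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give an elementary proof of the selection and estimation theorem of Huang and Zhu for SParse Optimal Transformations (SPOT). The required local minimizer is simply a minimizer of the SPOT criterion over the true model, and both conclusions follow from comparing it with the true coefficients. The proof needs no stationarity equation, fixed point theorem, curvature bound or irrepresentable condition. One hypothesis of the published theorem has to be corrected: for the coefficient bound, the lower eigenvalue condition must apply to the active design as a whole, and not only to its blocks. We show by an example that the bound is false otherwise.

## KEYWORDS

Concave penalty, optimal transformation, sparse additive model, variable selection, weak oracle property

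## 1 INTRODUCTION

A regression of a response $Y$ on predictors $\mathbf X=(X_1,\dots,X_p)$ is often easier to interpret after the variables have been transformed. Breiman and Friedman [1] transformed both sides nonparametrically to obtain an additive relationship. Ravikumar et al. [10] left the response unchanged and handled large $p$ by penalizing the norms of the additive components. The SPOT method of Huang and Zhu [7] joins these ideas, using a monotone response transformation and the SICA penalty of Lv and Fan [9]. Their main result, Theorem 4.1 of [7], says that for a given estimate of the response transformation, some local minimizer of the criterion discards all irrelevant predictors and lies close to the true coefficients.

The established route to such a weak oracle property has three parts. Lv and Fan [9] certify a local minimizer by a stationarity equation, an inequality for the inactive variables and a curvature condition. Fan and Lv [4] solve the equation in a small cube by Miranda's existence theorem and then check the other two conditions. Fan et al. [6] obtained a weak oracle property for groups of basis coefficients, and Huang and Zhu describe their own proof sketch as following that work. The supplements of [6] and [7] were not available to us.

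Two other routes are closely related to ours. Fan and Li [3] and Fan and Peng [5] trap a local optimum inside a sphere of suitably chosen radius, and then derive sparsity from the signs of partial derivatives. The primal-dual witness method of Wainwright [11] first solves the problem on the true model and then constructs a dual certificate. Loh and Wainwright [8] extended this method to nonconvex penalties. Their extension needs the curvature of the loss to dominate the concavity of the penalty, and that concavity diverges under the hypotheses of [7].

Our proof is shorter for two reasons. First, the rate conditions make the penalty at the true coefficients so small that a *global* minimizer over the true model already fits well. No cube or sphere has to be constructed. Second, the condition that the penalty be flat at the signal level forces it to be steep at zero. It is steep enough that the triangle inequality replaces the dual certificate and the irrepresentable condition.

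The remaining ingredients are known. Restricting to the true model is the first step of [11]. Comparing with the truth is the usual basic inequality [2], which Zhang and Zhang [12] applied to concave penalties. Comparing a vector with its restriction to the true model goes back to [3]. Both [9] and [7] observe that a small SICA parameter weakens the irrepresentable condition. We add that the other hypotheses of [7] already make it unnecessary.

Section 2 fixes notation, and Section 3 defines the criterion and our estimator. Section 4 states the theorem. Section 5 examines the eigenvalue condition and the SICA parameter, and Section 6 concludes. Complete proofs are in the supplementary materials at the end, where Part A alone proves the main theorem.

## 2 NOTATIONS AND ASSUMPTIONS

We observe $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, from the transformation model

$$h^*(Y_i)=\sum_{j=1}^p f_j^*(X_{ij})+\epsilon_i,\qquad f_j^*=\sum_{k\ge1}\beta^*_{jk}\psi_{jk}.\tag{1}$$

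As in [7], the $\{\psi_{jk}\}_{k\ge 1}$ are uniformly bounded orthonormal bases of $L^2[0,1]$, and $\sum_k(\beta_{jk}^*)^2k^4\le C^2$. Equation (1) is all that we require of $h^*$, which is necessarily unbounded when the errors are normal. The design is either fixed, or random and independent of the errors. In the random case, conditions on the design are understood to hold in probability.

Let $S=\{j:f_j^*\ne0\}$ and $s=|S|\ge1$. For a truncation level $d$, let $\Psi_j$ be the $n\times d$ matrix with entries $\psi_{jk}(X_{ij})$, and let $\beta_j^*=(\beta_{j1}^*,\dots,\beta_{jd}^*)^T$. The matrix $\Psi_S$ and the vector $\beta_S$ collect the blocks indexed by $S$. We take $\Psi_S$ to have full column rank, as the inverse in Condition (D) of [7] presupposes. The orthogonal projections onto the column spaces of $\Psi_j$ and $\Psi_S$ are $P_j$ and $P_S$.

For $u\in\mathbb R^n$, put $\|u\|_n=\|u\|_2/\sqrt n$. Extreme eigenvalues are denoted by $\Lambda_{\min}$ and $\Lambda_{\max}$. The model and all tuning parameters may depend on $n$, and we mostly omit that subscript.

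## 3 SPARSE OPTIMAL TRANSFORMATIONS

The theory in Section 4 of [7] treats the estimated response transformation $\hat h^*$ as given. With $y=(\hat h^*(Y_1),\dots,\hat h^*(Y_n))^T$, the SPOT criterion (4) of [7] becomes

$$Q(\beta)=\frac12\Big\|y-\sum_{j=1}^p\Psi_j\beta_j\Big\|_n^2+\lambda\sum_{j=1}^p\rho\big(\|\Psi_j\beta_j\|_n\big),\qquad\beta\in\mathbb R^{pd}.$$

### 3.1 SICA Penalty

For a parameter $a>0$, the penalty and its slopes are

$$\rho(t)=\frac{(a+1)t}{a+t},\qquad\rho'(t)=\frac{a(a+1)}{(a+t)^2},\qquad\rho'(0+)=\frac{a+1}{a}.$$

The function $\rho$ is nonnegative, increasing and concave on $[0,\infty)$, and $\rho(t)\le t$ for $t\ge1$. The case $a=\infty$ means $\rho(t)=t$.

### 3.2 Restricted Minimizer

Write $Q(\beta_S,0)$ for the criterion with all blocks outside $S$ set to zero. This function is continuous and tends to infinity with $\|\beta_S\|_2$, so it has a global minimizer $\hat\beta_S$. We call $\hat\beta=(\hat\beta_S,0)$ a *restricted minimizer*. If there are several, our results hold for all of them simultaneously.

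## 4 THEORETICAL PROPERTIES

We first list the hypotheses of [7].

**Assumption 1.**

(A) The signal level $\tau=\min_{j\in S}\|\Psi_j\beta_j^*\|_n$ satisfies $n^\alpha\tau\to\infty$, where $\alpha\in(0,1/2)$.

(B) $\rho'(\tau/2)=o(n^{-\alpha}d^{-1}s^{-1/2})$ and $\sup_{t\ge\tau/2}\rho''(t)=o(1)$.

(C) For a constant $c_0>0$,
$$c_0\le\min_{j\in S}\Lambda_{\min}(\Psi_j^T\Psi_j/n)\le\Lambda_{\max}(\Psi_S^T\Psi_S/n)\le c_0^{-1}.$$

(D) With $\|A\|_{\infty,2}=\sup_{\|u\|_\infty=1}\|Au\|_2$,
$$\max_{j\notin S}\big\|P_j\Psi_S(\Psi_S^T\Psi_S)^{-1}\big\|_{\infty,2}\le\frac{\sqrt{c_0}}{2\sqrt n}\,\frac{\rho'(0+)}{\rho'(\tau/2)}.$$

(E) The errors are independent $N(0,\sigma^2)$ variables.

As printed, (C) allows two active predictors to be almost identical, so that their coefficients cannot be separated. The coefficient bound of [7] can then fail (Proposition 5.1). For that bound we use the standard joint condition, which is also imposed in [10]:

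(C′) $\Lambda_{\min}(\Psi_S^T\Psi_S/n)\ge c_1$ for some constant $c_1>0$.

**Assumption 2.** $\sup|\hat h^*-h^*|=O_p(v_n)$, where $v_n=o(\lambda)$.

The estimate $\hat h^*$ may be computed from the same sample.

**THEOREM 4.1.** *Suppose that*

$$d+\log p=O(n\lambda^2),\qquad\lambda n^\alpha d\sqrt s\to0,\qquad sd^{-2}+v_n=o(\lambda),\tag{2}$$

*and that (A), (B), (C), (E) and Assumption 2 hold. Then, with probability tending to one, every restricted minimizer $\hat\beta$ has the following properties.*

*(i) It is a local minimizer of $Q$ on $\mathbb R^{pd}$, and $\hat\beta_{S^c}=0$.*

*(ii) Under (C′), $\hat\beta_j\ne0$ for all $j\in S$, and*
$$\|\hat\beta_S-\beta_S^*\|_\infty\le\|\hat\beta_S-\beta_S^*\|_2\le c_0^{1/2}n^{-\alpha}d^{-1/2}.$$

Apart from the correction (C′), this contains Theorem 4.1 of [7], with the same rates and the same constant. It also identifies the local minimizer and bounds the error in the Euclidean norm. Three hypotheses of [7] are not used: Condition (D), the second half of (B), and the rate condition $\log(pd)=o(n^{1-2\alpha}s^{-1}d^{-2})$.

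## 5 AN EXAMPLE AND AN EXTENSION

Neither result in this section is needed for Theorem 4.1.

### 5.1 Role of Condition (C′) in Estimation

**Example 1.** Let $p=3$ and $\psi_{jk}(x)=\psi_k(x)=\sqrt2\sin(\pi kx)$. Let $X_1,X_3,U$ be independent and uniform on $[0,1]$, and set $X_2=(1-1/n)X_1+U/n$. Take $\sigma^2=1/2$, $f_1^*=f_2^*=b_n\psi_2$ and $f_3^*=0$, where $b_n\to8^{-1/2}$ is chosen so that the right side of (1) has variance one. Let $\hat h^*=h^*$ be an increasing bijection from $(0,1)$ to $\mathbb R$, and define $Y$ by (1). Finally, put $\alpha=1/10$, $d=\lceil n^{1/5}\rceil$, $\lambda=n^{-1/3}$ and $c_0=1/3$.

**PROPOSITION 5.1.** *For a suitable sequence $a=a_n>0$, Example 1 satisfies Assumptions 1 and 2 and all the rate conditions of [7]. However, the probability that $Q$ has a local minimizer $\beta$ with $\beta_{S^c}=0$ and $\|\beta_S-\beta_S^*\|_\infty\le c_0^{1/2}n^{-\alpha}d^{-1/2}$ tends to zero.*

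### 5.2 Role of Parameter $a$ in Selection

The proof of Theorem 4.1 shows that (B) forces $ad\to0$. Huang and Zhu also discuss fixed $a$ and $a=\infty$. These values become admissible if (B) is imposed on $\lambda\rho$ in place of $\rho$. Our estimator still works in that setting, and there we do use (D).

**PROPOSITION 5.2.** *In Theorem 4.1, allow any $a=a_n\in(0,\infty]$ and replace (B) by $\lambda\rho'(\tau/2)=o(n^{-\alpha}d^{-1}s^{-1/2})$. Assume (C′), (D) and $n\lambda^2\ge64\sigma^2(d+\log p)$. Assume also that the vector of truncation errors $\sum_{j\in S}\sum_{k>d}\beta^*_{jk}\psi_{jk}(X_{ij})$ has $\|\cdot\|_n$-norm $O_p(sd^{-2})$. Then (i) and (ii) hold with probability tending to one.*

The last assumption corresponds to the approximation rate quoted in Section 3.3 of [7]. It follows from Markov's inequality when the $X_j$ have uniformly bounded densities.

## 6 CONCLUSIONS

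The weak oracle property of SPOT follows from a chi-square tail bound and two comparisons of values of the criterion. Removing the irrelevant predictors requires fewer hypotheses than were published. Estimating the coefficients requires a joint eigenvalue condition in place of the blockwise one. Like the original theorem, ours concerns a given response transformation, and it does not say which local minimizer an algorithm will reach.

## SUPPLEMENTARY MATERIALS

### A. Proof of Theorem 4.1

**Step 1: Rates.** From (2) and (A),

$$\lambda d=o(n^{-\alpha})=o(\tau),\qquad s=o(\lambda d^2)=o(d).\tag{3}$$

For $j\in S$, the upper bound in (C) gives $\|\Psi_jb\|_n\le c_0^{-1/2}\|b\|_2$ for all $b$. Hence $t_j^*:=\|\Psi_j\beta_j^*\|_n$ lies in $[\tau,M]$, where $M=\max(1,Cc_0^{-1/2})$. Condition (B) excludes $a=\infty$. Since $a+\tau/2\le M(a+1)$, it also gives

$$\frac1{\rho'(0+)}=\frac a{a+1}\le M^2\rho'(\tau/2)=o(1/d).\tag{4}$$

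**Step 2: Noise.** Write $w=y-\Psi_S\beta_S^*=\epsilon+e$, where

$$e_i=(\hat h^*-h^*)(Y_i)+\sum_{j\in S}\sum_{k>d}\beta_{jk}^*\psi_{jk}(X_{ij}).$$

By Cauchy–Schwarz, $\sum_{k>d}|\beta_{jk}^*|\le Cd^{-3/2}$. The bases are uniformly bounded, so $\|e\|_n=O_p(v_n+sd^{-3/2})=o_p(\lambda\sqrt d)$.

Let $P$ be an orthogonal projection of rank $k$ determined by the design. Since $\mathbb E\exp(\chi_k^2/4)=2^{k/2}$, Markov's inequality gives

$$\Pr(\|P\epsilon\|_n>u)\le2^{k/2}\exp\{-nu^2/(4\sigma^2)\}.\tag{5}$$

The family $\mathcal P=\{P_S\}\cup\{P_j:j\notin S\}$ has at most $p$ members, each of rank at most $sd$. A union bound yields

$$\max_{P\in\mathcal P}\|P\epsilon\|_n=O_p\Big(\sqrt{(sd+\log p)/n}\Big)=O_p(\lambda\sqrt s).$$

As $s=o(d)$, we conclude that

$$W:=\max_{P\in\mathcal P}\|Pw\|_n=o_p(\lambda\sqrt d).$$

**Step 3: Comparison with the truth.** Put $\delta=\hat\beta_S-\beta_S^*$, $x=\|\Psi_S\delta\|_n$ and $\hat t_j=\|\Psi_j\hat\beta_j\|_n$. Expanding the square in $Q(\hat\beta_S,0)\le Q(\beta_S^*,0)$ gives

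$$x^2\le2Wx+2\lambda\sum_{j\in S}\{\rho(t_j^*)-\rho(\hat t_j)\}.\tag{6}$$

Each summand is at most $\rho(M)\le M$. Therefore, by (3),

$$x\le2W+\sqrt{2M\lambda s}=o_p(\lambda d).\tag{7}$$

**Step 4: Proof of (i).** The residual $\hat R=y-\Psi_S\hat\beta_S$ equals $w-\Psi_S\delta$. Thus $\|P_j\hat R\|_n\le W+x$ for all $j\notin S$. Now $W+x=o_p(\lambda d)$, while $\rho'(0+)/d\to\infty$ by (4). With probability tending to one, there is therefore a number $\theta$ such that

$$\max_{j\notin S}\|P_j\hat R\|_n<\theta<\lambda\rho'(0+).\tag{8}$$

For any $\beta\in\mathbb R^{pd}$, put $R=y-\Psi_S\beta_S$ and $t_j=\|\Psi_j\beta_j\|_n$. Expanding the square and dropping the term $\frac12\|\sum_{j\notin S}\Psi_j\beta_j\|_n^2$ gives

$$Q(\beta)-Q(\beta_S,0)\ge\sum_{j\notin S}\{\lambda\rho(t_j)-t_j\|P_jR\|_n\}.$$

If $\beta$ is close enough to $\hat\beta$, then (8) implies $\|P_jR\|_n\le\theta$ and $\lambda\rho(t_j)\ge\theta t_j$ for all $j\notin S$. Hence $Q(\beta)\ge Q(\beta_S,0)\ge Q(\hat\beta)$, which proves (i).

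**Step 5: Proof of (ii).** With $L=(c_0c_1)^{-1/2}$, Conditions (C) and (C′) give

$$\sum_{j\in S}(\hat t_j-t_j^*)^2\le\sum_{j\in S}\|\Psi_j\delta_j\|_n^2\le c_0^{-1}\|\delta\|_2^2\le L^2x^2.$$

By (7) and (3), $x=o_p(\tau)$. So, with probability tending to one, $\hat t_j\ge\tau/2>0$ for every $j\in S$. By concavity and Cauchy–Schwarz, the sum in (6) is then at most $\rho'(\tau/2)\sqrt s\,Lx$. Consequently,

$$\sqrt{c_1}\,\|\delta\|_2\le x\le2W+2L\lambda\rho'(\tau/2)\sqrt s=o_p(n^{-\alpha}d^{-1/2}),\tag{9}$$

where the last equality uses Step 2, (3) and (B). This proves (ii). ∎

### B. Proof of Proposition 5.1

We begin with a formula that is also used in Part C. Suppose that $\beta_S$ locally minimizes $Q(\cdot,0)$ and that $t_j=\|\Psi_j\beta_j\|_n\ge\tau/2$ for all $j\in S$. The gradient then exists and vanishes. Under (C), the blocks of $g=\Psi_S^T(y-\Psi_S\beta_S)/n$ therefore satisfy

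$$g_j=\lambda\rho'(t_j)\frac{\Psi_j^T\Psi_j\beta_j}{nt_j},\qquad\|g_j\|_2\le c_0^{-1/2}\lambda\rho'(\tau/2).\tag{10}$$

**The hypotheses hold.** In Example 1 we have $S=\{1,2\}$ and $y=\Psi_S\beta_S^*+\epsilon$. Assumption 2 holds with $v_n=1/n$. The four rate conditions follow from

$$n\lambda^2=n^{1/3},\qquad \lambda n^\alpha d\asymp n^{-1/30},\qquad d^{-2}\asymp n^{-2/5},\qquad n^{1-2\alpha}d^{-2}\asymp n^{2/5}.$$

In the Frobenius norm, $\mathbb E\|\Psi_1^T\Psi_1/n-I\|_F^2\le4d^2/n\to0$. Since $|X_2-X_1|\le1/n$, we also have $\|\Psi_2-\Psi_1\|_F/\sqrt n\le\sqrt2\pi d^{3/2}/n\to0$. Both block Gram matrices are thus $I+o_p(1)$ in operator norm. It follows that $\Lambda_{\max}(\Psi_S^T\Psi_S/n)\le2+o_p(1)$ and that $\tau\to8^{-1/2}$ in probability. This gives (A) and (C).

Let $\kappa=\Lambda_{\min}(\Psi_S^T\Psi_S/n)$. Taking the difference of the first columns of $\Psi_1$ and $\Psi_2$ shows that $\kappa\le\pi^2/n^2$.

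On the other hand, $\kappa>0$ almost surely once $n\ge2d$. Indeed, the $2d$ functions $\psi_k(x_1),\psi_k(x_2)$, $k\le d$, are analytic and linearly independent. The determinant of the first $2d$ rows of $\Psi_S$ is therefore a nonzero analytic function of variables that have a joint density. For the same reason, $\Psi_3$ has full rank almost surely.

We can thus choose constants $0<a_n\le1/n$ with $\Pr(\kappa\ge na_n)\to1$. From now on we work on the event that $\kappa\ge na$, $\tau\ge1/3$ and (C) hold, whose probability tends to one.

For $t\ge\tau/2$, both $\rho'(t)$ and $|\rho''(t)|$ are $O(a)$, which gives (B). The left side of (D) is at most $\sqrt{2d/(n\kappa)}\le n^{-1/2}a^{-1/2}$. Its right side equals $\frac12\sqrt{c_0/n}\,(1+\tau/(2a))^2$, which is at least a constant times $n^{-1/2}a^{-2}$. Hence (D) holds for large $n$.

**The conclusion fails.** Suppose that a local minimizer $\beta$ as in the proposition exists, and put $\delta=\beta_S-\beta_S^*$. Then $\|\delta\|_2\le\sqrt{2d}\,\|\delta\|_\infty\le n^{-\alpha}$. For large $n$, (10) applies and gives $\|g\|_2=O(a)=O(\kappa/n)$.

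Let $u$ be a unit eigenvector of $\Psi_S^T\Psi_S/n$ for $\kappa$, chosen as a function of the design. Then $u^T\Psi_S^T\epsilon/n=\sigma\sqrt{\kappa/n}\,Z$ with $Z\sim N(0,1)$. Multiplying $g=\Psi_S^T(\epsilon-\Psi_S\delta)/n$ by $u^T$ gives

$$\sigma|Z|\le\sqrt{n\kappa}\,\big(\|\delta\|_2+\|g\|_2/\kappa\big)=O(n^{-1/2}).$$

The implied constant is not random, so this event has probability tending to zero. ∎

### C. Proof of Proposition 5.2

Part A uses (B) only in (4) and (9), and the replacement condition suffices for (9). Hence (ii) holds, and (10) applies to $\hat\beta_S$. It remains to prove (8) without (4).

Decompose the residual as

$$\hat R=n\Psi_S(\Psi_S^T\Psi_S)^{-1}g+(I-P_S)\epsilon+(I-P_S)e.$$

By (10) and (D), the first term contributes at most $\lambda\rho'(0+)/2$ to $\|P_j\hat R\|_n$ for each $j\notin S$. The third contributes at most $\|e\|_n=O_p(v_n+sd^{-2})=o_p(\lambda)$.

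For the second term, let $\Pi_j$ be the orthogonal projection onto the column space of $(I-P_S)\Psi_j$, which has dimension at most $d$. Since $P_j(I-P_S)=P_j(I-P_S)\Pi_j$, this term contributes at most $\|\Pi_j\epsilon\|_n$. By (5),

$$\Pr\Big(\max_{j\notin S}\|\Pi_j\epsilon\|_n>\lambda/4\Big)\le p\,2^{d/2}\exp\{-n\lambda^2/(64\sigma^2)\}\le2^{d/2}\exp(-d).$$

The right side tends to zero, because $d\to\infty$ by (3).

As $\rho'(0+)\ge1$, the three contributions sum to less than $\lambda\rho'(0+)$ with probability tending to one. This gives (8), and the rest of Step 4 proves (i). ∎
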